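\documentclass[11pt,leqno]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proofs}{\noindent{\bf Proof.}\hspace*{1em}}{\nolinebreak\hfill$\Box$\bigskip}

\newcommand{\wtwo}{\ensuremath{\mathrm{W}[2]}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\plp}[1]{\textup{VB-#1-PLP}}
\newcommand{\plpiw}[1]{\textup{VB-#1-PLP-WIW}}
\newcommand{\hs}{\textup{\textsc{Hitting Set}}}

\begin{document}

\title{A Short Proof of the W[2]-Completeness of\\
Probabilistic Lobbying with Voter Bribery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binkele-Raible, Erd\'elyi, Fernau, Goldsmith, Mattei, and Rothe showed
that probabilistic lobbying with voter bribery is \wtwo-complete: under
strict majority when the parameter is the budget per issue, and under
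average majority when the discretization level is a second parameter.
Their membership proofs construct multi-tape Turing machines.  We obtain
both results at once from two elementary reductions, from and to \hs, in
which the size bound for the hitting set is the budget per issue, rounded
down.  The same argument gives their membership result for weighted issues,
where the objective is a further parameter.  Combined with a technique of
Abboud, Lewi, and Williams, it also shows that the discretization level,
which the model encodes in unary, can be dropped as a parameter in the
unweighted average-majority problem.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Informal Description of the Proof}

Suppose that a group of voters is about to decide several yes/no issues,
and that an outside actor, ``The Lobby,'' wants all of them to pass.  In the
model of Binkele-Raible et al.~\cite{plp}, money does not buy a vote but
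makes it more likely.  Under \emph{voter bribery}, a payment to a voter is
split evenly among the issues.  An issue counts as won if more than half of
the voters are sufficiently likely to support it (\emph{strict majority}),
or, alternatively, if the mean probability of support is sufficiently high
(\emph{average majority}).

Among the results of~\cite{plp}, we take the main theorem to be the exact
classification of these problems as \wtwo-complete.  Its substantial half
is membership in \wtwo.  This is proved there by programming a
nondeterministic Turing machine with one tape for each issue.  The machine
maintains unary counters, moves its heads in parallel, and needs a special
device to keep its transition table from growing exponentially in the
number of issues.  The construction is carried out once for each majority
criterion and is adapted again for weighted issues.

No machine is needed.  If The Lobby has $b$ dollars per issue, then a
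bribery is a list of $b$ payments.  Each requirement on this list looks at
just one small number per payment: its amount, or whether it goes to a
particular voter, or what it contributes to a particular issue.  Call this
number the payment's \emph{color}.  We can afford to write down all color
patterns that violate a requirement.  A list avoids a pattern exactly when
\emph{some} position holds a payment of a different color, and that is a
hitting set constraint.

\subsection{Organization of This Paper and a Brief Overview of Results}

Sections~\ref{sec:model} and~\ref{sec:notions} contain the definitions.
The whole proof of the main theorem, hardness included, is in
Section~\ref{sec:main}.  Its only outside ingredient is the
\wtwo-completeness of \hs.

Two further applications follow, on which the main proof does not depend.
Section~\ref{sec:weights} replaces the machine construction for weighted
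issues.  Section~\ref{sec:am} shows that the unweighted average-majority
problem is in \wtwo\ for the budget per issue alone, a question left open
in~\cite{plp}.  Table~\ref{tab:results} lists the results.  Theorem numbers
and all comparisons refer to the arXiv version of~\cite{plp} dated
February~21, 2011.  We do not revisit its polynomial-time, fixed-parameter
tractability, or approximability results.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|l||l|l||l|l|}
\hline
Problem & Parameters & Result & In \cite{plp} & Here\\ \hline\hline
\plp{SM} & $b$ & \wtwo-complete & Thm.~5.3 & Thm.~\ref{thm:main}\\ \hline
\plp{SM}, \plp{AM} & $b,k$ & \wtwo-complete & Thm.~5.5 & Thm.~\ref{thm:main}\\ \hline
\plpiw{SM} & $b,O$ & in \wtwo & Thm.~5.9 & Thm.~\ref{thm:weights}\\ \hline
\plp{AM} & $b$ & \wtwo-complete & hardness only & Thm.~\ref{thm:am}\\ \hline
\end{tabular}
\caption{Results, for budget per issue $b$, (unary) discretization level
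$k$, and objective $O$}
\label{tab:results}
\end{table}

\subsection{Related Work}

The deterministic problem \textsc{Optimal Lobbying} was introduced and
shown to be \wtwo-complete by Christian et al.~\cite{cfrs}; Bredereck et
al.~\cite{bre} analyzed it under further parameters.  The proof
in~\cite{plp}, which is the only earlier proof of the main theorem that we
know, takes hardness from~\cite{cfrs} and bases membership on Cesati's
machine characterization of \wtwo~\cite{ces}.  Other general tools for
membership are the circuit characterization that Downey and
Fellows~\cite{df98} gave in their work on threshold domination and the
logical characterizations in~\cite{dfr,fg}.  We use none of these theorems.

The encoding in Lemma~\ref{lem:patterns} is not new.  It is a monotone form
of the direct translation of constraints into clauses, with one clause for
each forbidden tuple (see~\cite{wal}).  Variables for position/value pairs
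are standard in the theory of the W-hierarchy~\cite{fg}, and closely related
gadgets occur in hardness proofs for \textsc{Set Cover}
\cite{fei,lin,gr}.  Our contribution is to observe that the lobbying
problems fit this encoding directly.  In Section~\ref{sec:am}, the passage
from numbers to digit vectors and then to pairwise terms by squaring is due
to Abboud, Lewi, and Williams~\cite{alw}, who used it to reduce $k$-SUM to
$k$-\textsc{Clique}.

\section{Models for Probabilistic Lobbying}
\label{sec:model}

We recall the part of the model of~\cite{plp} that we need.  Write
$\nats=\{0,1,\dots\}$ and $[q]=\{1,\dots,q\}$.

\subsection{Initial Model and Voter Bribery (VB)}

There are voters $v_1,\dots,v_m$ and issues $r_1,\dots,r_n$.  All
probabilities lie on the grid $\{0,\frac1{k+1},\dots,1\}$, where
$k\in\nats$ is the \emph{discretization level}.  Initially, $v_i$ supports
$r_j$ with probability $p_{i,j}$; these numbers form the \emph{probability
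matrix}~$P$.  Raising $p_{i,j}$ to a grid point $p\geq p_{i,j}$ has a price
$c_{i,j}(p)\in\nats$, which is nondecreasing in $p$ and is zero for
$p=p_{i,j}$.  The \emph{cost matrix} $C_P$ lists the prices in one column
per grid point, so $k$ is at most the input length.  As in~\cite{plp}, The
Lobby's desired outcome is normalized to ``yes'' on every issue, and
payments are multiples of $n$ dollars.

A \emph{bribery} is thus a vector $x\in\nats^m$.  It pays $v_i$ a total of
$nx_i$ dollars, that is, $x_i$ dollars per issue, and changes $p_{i,j}$ to
\[
p_{i,j}(x_i)=\max\{p \mid c_{i,j}(p)\leq x_i\}.
\]
For a budget $B$, we call $b=\lfloor B/n\rfloor$ the \emph{budget per
issue}; the rounding makes no difference to the parameterization.  The
bribery is \emph{affordable} if $\sum_i x_i\leq b$.  Instances with $b=0$
can be decided by evaluating $P$, so we assume $b\geq1$.

\subsection{Evaluation Criteria}

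Fix a rational threshold $t\in[0,1)$.  Under \emph{strict majority} (SM),
$x$ wins $r_j$ if $p_{i,j}(x_i)>t$ for more than $m/2$ voters.  Under
\emph{average majority} (AM), $x$ wins $r_j$ if
$\sum_i p_{i,j}(x_i)>mt$.

\subsection{Basic Problems and Issue Weighting}

For $\mathrm{Y}\in\{\mathrm{SM},\mathrm{AM}\}$, the basic problem is as
follows.
\begin{description}
\item[Name:] \plp{Y}.
\item[Given:] Matrices $P$ and $C_P$, a budget $B$, and a threshold $t$.
\item[Question:] Does some affordable bribery win all issues under
criterion Y?
\end{description}
In the variant with issue weighting, \plpiw{Y}, the input also contains
positive integer weights $w_1,\dots,w_n$ and a positive integer
\emph{objective}~$O$.  One asks for an affordable bribery such that the
issues won have total weight at least~$O$.

\section{Complexity-Theoretic Notions}
\label{sec:notions}

A \emph{parameterized reduction} maps an instance $I$ with parameter $p$,
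in time $g(p)\,|I|^{\mathcal{O}(1)}$, to an equivalent instance with
parameter at most $g(p)$, where $g$ is computable.  Several parameters are
combined by adding them.  The class \wtwo\ is closed under these
reductions, and the following problem is complete for it~\cite{df99,fg}.
\begin{description}
\item[Name:] \hs.
\item[Given:] A finite set $U$ and subsets $S_1,\dots,S_n$ of $U$.
\item[Parameter:] A positive integer $b$.
\item[Question:] Is there a set of at most $b$ elements of $U$ that meets
every $S_j$?
\end{description}
An instance of \hs\ is just a conjunction of disjunctions of variables, so
its membership in \wtwo\ is immediate from the definition of this class by
circuits of weft two.

\section{Parameterized Complexity Results}

\subsection{Voter Bribery}
\label{sec:main}

We begin with the encoding.

\begin{definition}
Let $A$ be a finite set and $q\geq1$.  A \emph{test} on $A^q$ consists of a
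\emph{coloring} $f:A\to\Gamma$, with $\Gamma$ finite, and a list
$F\subseteq\Gamma^q$ of \emph{forbidden patterns}.  A tuple
$(o_1,\dots,o_q)\in A^q$ \emph{passes} the test if
$(f(o_1),\dots,f(o_q))\notin F$.
\end{definition}

\begin{lemma}
\label{lem:patterns}
From $A$, $q$ in unary, and an explicit list of tests on $A^q$, one can
compute in polynomial time a \hs\ instance with parameter $q$ that has a
solution if and only if some tuple passes all tests.
\end{lemma}

\begin{proofs}
The universe is $[q]\times A$.  Take the sets $\{h\}\times A$ for
$h\in[q]$ and, for each test $(f,F)$ and each $y\in F$, the set
\[
S_{f,y}=\{(h,o)\mid f(o)\neq y_h\}.
\]
The first $q$ sets are disjoint, so the sets of size at most $q$ that meet
them all are precisely those of the form $\{(1,o_1),\dots,(q,o_q)\}$.  Such
a set misses $S_{f,y}$ if and only if $(f(o_1),\dots,f(o_q))=y$.
\end{proofs}

\begin{theorem}[Binkele-Raible et al.~\cite{plp}]
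\label{thm:main}
\plp{SM} is \wtwo-complete for the parameter budget per issue.  Both
\plp{SM} and \plp{AM} are \wtwo-complete for the combined parameter budget
per issue and discretization level.  In each case, hardness holds already
for $k=0$.
\end{theorem}

\begin{proofs}
\emph{Hardness.}  Let $(U,S_1,\dots,S_n,b)$ be a \hs\ instance; we may
assume $U=[N]$ and $N,n\geq1$.  Take $2N$ voters and $n$ issues, and put
$k=0$, $t=1/2$, and $B=bn$.  For $i>N$, let $p_{i,j}=1$.  For $i\leq N$,
let $p_{i,j}=0$ and
\[
c_{i,j}(1)=\begin{cases}1&\text{if } i\in S_j,\\ b+1&\text{otherwise.}\end{cases}
\]
Every issue starts out tied.  So, under either criterion, an affordable
bribery $x$ wins $r_j$ if and only if $x_i\geq1$ for some $i\in S_j$.  If
$x$ is affordable and wins all issues, then $\{i\in U\mid x_i\geq1\}$ is a
hitting set of size at most~$b$.  Conversely, the indicator vector of such
a hitting set is an affordable bribery that wins all issues.

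\medskip
\emph{Membership.}  Let $A=[m]\times\{0,\dots,b\}$.  We call $(i,a)\in A$
an \emph{offer} of $a$ dollars per issue to~$v_i$.  Both criteria say that
$x$ wins $r_j$ if and only if $\sum_i\sigma_j(i,x_i)>\tau$, where the score
$\sigma_j(i,a)\in\{0,\dots,K\}$ is nondecreasing in~$a$:
\begin{itemize}
\item for SM, the score is $1$ if $p_{i,j}(a)>t$ and $0$ otherwise,
$\tau=m/2$, and $K=1$;
\item for AM, the score is $(k+1)p_{i,j}(a)$, $\tau=(k+1)mt$, and $K=k+1$.
\end{itemize}
Define the \emph{gain} $g_j(i,a)=\sigma_j(i,a)-\sigma_j(i,0)\in\{0,\dots,K\}$
and put $s_j=\tau-\sum_i\sigma_j(i,0)$.  Then $x$ wins $r_j$ if and only if
$\sum_i g_j(i,x_i)>s_j$.  We use the following tests on~$A^b$.
\begin{enumerate}
\item \emph{One test for each voter $v_i$.}  Offers $(i,a)$ with $a>0$ have
color $1$, all other offers have color~$0$.  Forbid the patterns with sum
greater than~$1$.
\item \emph{One test for the budget.}  The offer $(i,a)$ has color $a$.
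Forbid the patterns with sum greater than~$b$.
\item \emph{One test for each issue $r_j$.}  The offer $(i,a)$ has color
$g_j(i,a)$.  Forbid the patterns with sum at most~$s_j$.
\end{enumerate}

Offers of amount zero have color $0$ in every test.  Given an affordable
bribery $x$ that wins all issues, list the at most $b$ offers $(i,x_i)$
with $x_i>0$ and pad the list to length $b$ with copies of $(1,0)$.  This
tuple passes all tests.  Conversely, suppose that a tuple passes all tests.
By the voter tests, it contains at most one positive offer to each $v_i$.
Let $x_i$ be the amount of this offer, or $0$ if there is none.  Then $x$
is affordable by the budget test and wins all issues by the issue tests.

Listing the forbidden patterns means inspecting
\[
m\,2^b+(b+1)^b+n\,(K+1)^b
\]
patterns.  Hence Lemma~\ref{lem:patterns} gives a reduction to \hs\ with
parameter~$b$.  It is a parameterized reduction with respect to $b$ for SM,
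and with respect to $b$ and $k$ for both criteria.
\end{proofs}

\begin{example}
Let $b=2$, and suppose that $r_j$ is two supporters short under SM.  Let
$G$ be the set of offers that bring $r_j$ a new supporter, and let
$\overline G=A\setminus G$.  The test for $r_j$ forbids $(0,0)$, $(1,0)$,
and $(0,1)$.  The corresponding sets are
\[
(\{1\}{\times}G)\cup(\{2\}{\times}G),\quad
(\{1\}{\times}\overline G)\cup(\{2\}{\times}G),\quad
(\{1\}{\times}G)\cup(\{2\}{\times}\overline G),
\]
and $\{(1,o_1),(2,o_2)\}$ meets all three exactly when $o_1,o_2\in G$.  The
voter tests ensure that the two new supporters are distinct.
\end{example}

\subsection{Probabilistic Lobbying with Issue Weighting}
\label{sec:weights}

To handle weights, we let the tuple also name the issues that are to be
won.

\begin{theorem}[Binkele-Raible et al.~\cite{plp}]
\label{thm:weights}
\plpiw{SM} belongs to \wtwo\ for the combined parameter budget per issue
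and objective.
\end{theorem}

\begin{proofs}
Use tuples of length $q=b+O$ over $A\cup\{r_1,\dots,r_n\}$.  The voter and
budget tests keep their rules and give every issue color~$0$.  The test for
$r_j$ colors offers by their gains as before, $r_j$ by a new color $*$, and
the other issues by~$0$.  It forbids a pattern if $*$ occurs more than
once, or if $*$ occurs once and the other entries have sum at most~$s_j$.
One more test colors offers by $0$ and each $r_j$ by $\min\{w_j,O\}$, and
forbids the patterns with sum less than~$O$.

In a tuple that passes all tests, the offers describe an affordable
bribery, and the issues named are distinct, are won, and have total weight
at least~$O$.  Conversely, given a successful affordable bribery, choose an
inclusion-minimal set of won issues of total weight at least~$O$.  As the
weights are positive integers, it has at most $O$ members.  These issues
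and the positive offers, padded with copies of $(1,0)$, pass all tests.
There are $m+n+2$ tests with at most $q+1$ colors each, so
Lemma~\ref{lem:patterns} gives a parameterized reduction to \hs.
\end{proofs}

\subsection{Average Majority Parameterized by the Budget per Issue Alone}
\label{sec:am}

In the proof of Theorem~\ref{thm:main}, the parameter $k$ is needed only
because an issue test under AM has $k+2$ colors.  Following~\cite{alw}, we
now work with pairs of offers, for which a number of colors logarithmic in
$k$ suffices.

\begin{theorem}
\label{thm:am}
\plp{AM}, with the discretization level given in unary by the cost matrix,
is \wtwo-complete for the parameter budget per issue.
\end{theorem}

\begin{proofs}
Hardness was shown in Theorem~\ref{thm:main}.  For membership, we translate
the tests on $A^b$ from that proof into tests on $(A\times A)^q$, where
$q=b^2$ and the positions are indexed by $(h,\ell)\in[b]^2$.  The tuple
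$(o_1,\dots,o_b)$ is \emph{represented} by the array that has
$(o_h,o_\ell)$ in position $(h,\ell)$.

\medskip
\emph{Consistency.}  For each $o\in A$, color a pair by two bits that tell
whether its first and its second component equal~$o$.  Allow only the
patterns $((\epsilon_h,\epsilon_\ell))_{h,\ell}$ with
$\epsilon\in\{0,1\}^b$.  An array that represents a tuple passes these
tests.  Conversely, let an array pass them, and let $o_h$ be the first
component in position $(h,h)$.  In the test for $o_h$ we have
$\epsilon_h=1$.  So $o_h$ is the first component throughout row $h$ and the
second component throughout column $h$, and the array represents
$(o_1,\dots,o_b)$.

\medskip
\emph{Voters and budget.}  For each of these tests $(f,F)$, color $(o,o')$
by $f(o)$ and forbid the patterns whose diagonal lies in~$F$.

\medskip
\emph{Issues.}  Let $d$ be the least integer with $(b+1)^d>k+1$, and let
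$z_j(o)\in\{0,\dots,b\}^d$ be the vector of digits of $g_j(o)$ in base
$b+1$, least significant first.  Adding these vectors without carries shows
that $(o_1,\dots,o_b)$ fails the test for $r_j$ if and only if
$\sum_h z_j(o_h)$ belongs to
\[
D_j=\Bigl\{u\in\{0,\dots,b^2\}^d \Bigm|
\sum_{\nu=1}^{d}u_\nu(b+1)^{\nu-1}\leq s_j\Bigr\}.
\]
For each $u\in D_j$, color pairs by the inner product
\[
f_{j,u}(o,o')=\langle\, b\,z_j(o)-u,\; b\,z_j(o')-u\,\rangle
\]
and forbid the patterns with sum zero.  Since
\[
\sum_{h,\ell\in[b]} f_{j,u}(o_h,o_\ell)
 = b^2\,\Bigl\|\sum_{h=1}^b z_j(o_h)-u\Bigr\|^2,
\]
a tuple passes the old test for $r_j$ if and only if its array passes the
new tests for all $u\in D_j$.  Altogether, some array passes all new tests
if and only if some tuple passes all old tests.

\medskip
\emph{Size.}  The $m(b+1)$ consistency tests have $4^q$ patterns each, and
the $m+1$ voter and budget tests have at most $(b+1)^q$ each.  Put
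$L=(b+1)^{2d}$.  By the choice of $d$, we have $d\geq1$ and
$L\leq(b+1)^2(k+1)^2$.  There are $(b^2+1)^d\leq L$ candidates for $u$, and
hence at most $nL$ new issue tests.  Their colors are integers of absolute
value at most $db^4$.  Because $d^q/q!\leq e^d\leq 4^d\leq L$, each of them
has at most
\[
(3db^4)^q\leq(3b^4)^q\,q!\,L
\]
patterns.  As $k$ is at most the length of the input $I$, all tests can be
listed in time $g(b)\,|I|^{\mathcal{O}(1)}$ for a computable~$g$.
Lemma~\ref{lem:patterns} now gives a parameterized reduction to \hs\ with
parameter~$b^2$.
\end{proofs}

\section{Conclusions}

The three Turing machine constructions of~\cite{plp} can all be replaced by
lists of forbidden color patterns, and hardness follows directly from \hs.
The resulting proof treats strict and average majority together and needs
no characterization of \wtwo\ beyond one standard complete problem.  Its
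reduction to \hs\ takes time exponential in the parameter, as parameterized
reductions may.

The proof of Theorem~\ref{thm:am} relies on the unary encoding of the
discretization level.  It would be interesting to know whether membership
in \wtwo\ persists in a more succinct model, where probabilities are
written in binary and each price function is given by its jumps.  Our
method also leaves open whether the objective can be dropped as a parameter
in Theorem~\ref{thm:weights}.

\end{document}
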